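# A One-Time-Pad Proof of Semantic Security at the Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare and Tessaro gave a polynomial-time, semantically secure encryption scheme that attains the secrecy capacity of the binary symmetric wiretap channel. Their proof first treats random messages. It then reaches arbitrary messages by showing that the encryption function and the adversary channel together form a symmetric channel. We replace both stages with one identity: the adversary sees a function of the message XORed with an extracted key, although no such string is ever sent. The resulting proof takes about a page and uses only the definition of an extractor and Markov's inequality. Like the original, it applies to any linear code, any regular extractor with a separable, output-linear inverter, and any binary-input symmetric adversary channel, and it lets messages depend on the seed. It also gives a better bound, independent of the output alphabet. Together with known capacity-achieving codes, it shows that the unmodified scheme attains the secrecy capacity of every degraded pair of binary-input symmetric channels with finite outputs.

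# 1 Introduction

A sender who shares no key with her receiver can still communicate privately if the eavesdropper's channel is the worse of the two [23, 4]. The best possible rate is the secrecy capacity. Bellare and Tessaro (BT) [2] showed how to reach it in polynomial time and with semantic security. This paper gives a shorter proof of their theorem.

THE WIRETAP MODEL. A message $M$ is encrypted by a randomized function $\mathcal{E}$. Each bit of $\mathcal{E}(M)$ reaches the receiver through a channel $\mathsf{ChR}$ and the adversary through a channel $\mathsf{ChA}$. The receiver must recover $M$. Distinguishing security (DS), which is equivalent to semantic security [3], requires the adversary's views of any two messages to be statistically close.

THE SCHEME. Let $\mathsf{E}$ be a linear code for $\mathsf{ChR}$, and let $\odot$ denote multiplication in $\mathrm{GF}(2^k)$. The BT sender picks a nonzero seed $S$ and random strings $R[1],\dots,R[t]$, and transmits

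$$\mathsf{E}(S)\,\|\,\mathsf{E}(S\odot(M[1]\|R[1]))\,\|\cdots\|\,\mathsf{E}(S\odot(M[t]\|R[t]))\,.$$

Each block after the first encodes a random preimage of a message block under an extractor. This is called Invert-then-Encode (**ItE**). The main theorem of BT [2, Theorem 5.9] bounds the ds advantage of **ItE** for a general class of extractors, and their capacity result is obtained by choosing parameters in it.

PREVIOUS WORK. The original proof introduces a security metric for random messages and bounds it through six random processes, using an entropy estimate of Holenstein and Renner [13]. It then imports from [3] the fact that the channel from messages to adversary ciphertexts is symmetric. It shows that all outputs of a symmetric channel are equally far from their average, and deduces DS-security. Later analyses of **ItE** rework the random-message stage but retain a separate reduction for arbitrary messages [21, 9]. Other works avoid the reduction by changing the scheme [12, 14, 22].

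OUR PROOF. Take a binary symmetric adversary channel, which adds a noise vector $N$ to its input. Let $K$ be a random string of the length of $M$, used only in the analysis. By linearity,

$$\underbrace{N\oplus\mathsf{E}(S\odot(M\|R))}_{\text{adversary ciphertext}}\;=\;\underbrace{N\oplus\mathsf{E}(S\odot(K\|R))}_{Z}\;\oplus\;\mathsf{E}\big(S\odot((K\oplus M)\|0\cdots0)\big)\,.$$

The adversary ciphertext is therefore a function of $S$, $Z$ and $K\oplus M$. Here $Z$ is a noisy copy of a uniformly random codeword, and $K$ is a key extracted from that codeword. If $K$ looks uniform given $S$ and $Z$, then it is a one-time pad and hides every $M$.

It remains only to check that the codeword has enough min-entropy given $Z$, which follows from an elementary tail bound on the noise. The random-message metric, the two results on symmetric channels and the Holenstein–Renner estimate are not needed.

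RESULTS. Let $\mathsf{ChA}$ be a binary-input symmetric channel of capacity $C$. Suppose **ItE** uses a linear code from $k$ to $n$ bits and a separable, output-linear inverter of a regular $(k-n(C+\delta),\alpha)$-extractor. Theorem 4.3 bounds its ds advantage by

$$2\cdot 2^{-n\delta^2/4}+2\alpha\,.$$

This implies the BT bound under the BT hypotheses (Corollary 4.4). Theorem 4.5 and Corollary 4.7 derive the polynomial-time scheme and its rate.

BT reach capacity when a uniform input to $\mathsf{ChA}$ gives a uniform output. Tal and Vardy [20] removed that condition by channel upgrading. Our proof covers their binary-input case with no additional step.

We prove every statement about the ds advantage from the definitions. To obtain running time and optimality we cite the existence of efficient capacity-achieving codes, the construction of finite fields, and the value of the secrecy capacity.

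RELATED WORK. Appendix A compares the other analyses and credits the ideas we use.

# 2 Preliminaries

NOTATION. Logarithms $\lg$ are to base two, and all random variables have finite range. The statistical distance is $\mathbf{SD}(A;B)=\frac12\sum_a|\Pr[A=a]-\Pr[B=a]|$. It satisfies the triangle inequality and does not increase when the same randomized function is applied to both arguments. We write $A\approx_\epsilon B$ if $\mathbf{SD}(A;B)\le\epsilon$, and $A\equiv B$ if $A$ and $B$ have the same distribution. Conditional min-entropy is

$$\mathbf{H}_\infty(X|Z)=-\lg\sum_z\max_x\Pr[X=x,\,Z=z]\,.$$

CHANNELS. A channel $\mathsf{Ch}:\{0,1\}\to\mathrm{Out}$, with $\mathrm{Out}$ finite, has transition matrix $W[x,y]=\Pr[\mathsf{Ch}(x)=y]$. The channel $\mathsf{Ch}^n$ applies $\mathsf{Ch}$ independently to each of $n$ bits. In statements about running time the channels are fixed, and algorithms can read their transition probabilities to polynomially many digits. This is automatic when the probabilities are rational.

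As in [6, 2], $\mathsf{Ch}$ is *symmetric* if the columns of $W$ can be partitioned into submatrices such that, in each submatrix, the rows are permutations of one another and so are the columns. In such a submatrix every column is $(u,v)$ or $(v,u)$ for fixed $u,v$. If $u\ne v$, comparing the two rows shows that the two kinds are equally numerous. Pairing them, and fixing the columns with $u=v$, gives an involution $\pi$ of $\mathrm{Out}$ with $W[1,y]=W[0,\pi(y)]$.

For $z\in\mathrm{Out}^n$ and $c\in\{0,1\}^n$, let $z\boxplus c$ be the result of applying $\pi$ to $z$ in the positions where $c$ is 1. For the binary symmetric channel $\mathsf{BSC}_p$, this is XOR. Let $Q(y)=(W[0,y]+W[1,y])/2$, let $Q^n$ be the product distribution, and call $N=\mathsf{Ch}^n(0^n)$ the *noise*. Then

$$\mathsf{Ch}^n(c)\equiv N\boxplus c\,,\qquad (z\boxplus c)\boxplus c'=z\boxplus(c\oplus c')\,,\qquad Q^n(z\boxplus c)=Q^n(z)\,. \tag{1}$$

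A uniform input achieves the capacity of a symmetric channel [6], so the capacity is

$$\mathbf{C}(\mathsf{Ch})=\sum_yW[0,y]\lg\frac{W[0,y]}{Q(y)}=\mathbf{H}(Q)-\mathbf{H}(\mathsf{Ch})\,. \tag{2}$$

Here $\mathbf{H}$ is Shannon entropy and $\mathbf{H}(\mathsf{Ch})$ is the entropy of either row of $W$.

# 3 Seeded and Unseeded Encryption

ENCRYPTION. An encryption function is a randomized map $\mathcal{E}:\{0,1\}^m\to\{0,1\}^c$, and its rate is $m/c$. Its decryption error under a decryption function $\mathcal{D}$ is $\max_M\Pr[\mathcal{D}(\mathsf{ChR}^c(\mathcal{E}(M)))\ne M]$. The decoding error of a code is defined in the same way. The ds advantage is

$$\mathbf{Adv}^{\mathrm{ds}}(\mathcal{E};\mathsf{ChA}^c)=\max_{M_0,M_1}\mathbf{SD}\big(\mathsf{ChA}^c(\mathcal{E}(M_0));\,\mathsf{ChA}^c(\mathcal{E}(M_1))\big)\,.$$

A scheme is a sequence of encryption functions, and its rate is the limit of their rates. It is DS-secure if the advantage tends to zero.

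If the ds advantage is $\epsilon$, then the semantic-security advantage is at most $\epsilon$. The mutual information between the message and the adversary ciphertext is at most $2\epsilon\lg(2^c/\epsilon)$, for any message distribution [3, Theorems 4.1 and 4.9]. Our final bound on $\epsilon$ makes both quantities tend to zero, so we discuss only DS.

SEEDED ENCRYPTION. A seeded encryption function $\mathcal{SE}:\mathrm{Sds}\times\{0,1\}^b\to\{0,1\}^n$ also takes a public seed $S$, uniform on a finite set $\mathrm{Sds}$. Its advantage is

$$\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE};\mathsf{ChA}^n)=\mathbf{E}_S\big[\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE}(S,\cdot);\mathsf{ChA}^n)\big]\,.$$

The maximum over messages is inside the expectation, so the messages may depend on the seed.

REMOVING THE SEED. BT send the seed once and use it for $t$ blocks. Given $\mathsf{E}:\mathrm{Sds}\to\{0,1\}^n$, the function $\mathcal{E}=\mathbf{SR}_t[\mathcal{SE},\mathsf{E}]$ picks $S$ and returns

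$$\mathsf{E}(S)\,\|\,\mathcal{SE}(S,M[1])\,\|\cdots\|\,\mathcal{SE}(S,M[t])\,,$$

with fresh coins in each block.

**Lemma 3.1 [Seed recycling]** $\mathbf{Adv}^{\mathrm{ds}}(\mathcal{E};\mathsf{ChA}^{(t+1)n})\le t\cdot\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE};\mathsf{ChA}^n)$.

**Proof:** Revealing $S$ can only help the adversary. Given $S$, the blocks she receives are independent. Changing one message block therefore moves her view by at most $\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE}(S,\cdot);\mathsf{ChA}^n)$. Change the $t$ blocks one at a time and average over $S$. ▮

# 4 DS-Security at the Secrecy Capacity

## 4.1 The ItE Construction

EXTRACTORS AND INVERTERS. A function $\mathsf{Ext}:\mathrm{Sds}\times\{0,1\}^k\to\{0,1\}^b$ is an *$(h,\alpha)$-extractor* if

$$(S,Z,\mathsf{Ext}(S,X))\approx_\alpha(S,Z,U)\qquad\text{whenever }\mathbf{H}_\infty(X|Z)\ge h\,.$$

Here $S$ and $U$ are uniform on $\mathrm{Sds}$ and $\{0,1\}^b$, and $S$, $U$ and the pair $(X,Z)$ are independent. The extractor is *regular* if, for each seed, all outputs have equally many preimages.

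An *inverter* is a function $\mathsf{Inv}:\mathrm{Sds}\times\{0,1\}^r\times\{0,1\}^b\to\{0,1\}^k$ such that, for all $S,M$ and uniform $R$, the string $\mathsf{Inv}(S,R,M)$ is a uniform preimage of $M$ under $\mathsf{Ext}(S,\cdot)$. Put $\Lambda_S(M)=\mathsf{Inv}(S,0^r,M)$. The inverter is *output-linear* if every $\Lambda_S$ is linear. It is *separable* if $\mathsf{Inv}(S,R,M)=\mathsf{Inv}(S,R,0^b)\oplus\Lambda_S(M)$ for all $S,R,M$. The two properties together give, for all $S,R,M,K$,

$$\mathsf{Inv}(S,R,M)=\mathsf{Inv}(S,R,K)\oplus\Lambda_S(K\oplus M)\,. \tag{3}$$

The standard example is the following. Appendix B recalls the proof.

**Lemma 4.1 [Finite-field extractor]** *Let $1\le b\le k$ and $\mathrm{Sds}=\mathrm{GF}(2^k)\setminus\{0\}$. Let $\mathsf{Ext}(S,X)$ be the first $b$ bits of $S^{-1}\odot X$. For every $h$, this is a regular $(h,\frac12 2^{(b-h)/2})$-extractor. The function $\mathsf{Inv}(S,R,M)=S\odot(M\|R)$ is a separable, output-linear inverter for it.*

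ENCRYPTION AND DECRYPTION. Given a code $\mathsf{E}:\{0,1\}^k\to\{0,1\}^n$, the seeded encryption function $\mathcal{SE}=\mathbf{ItE}[\mathsf{Inv},\mathsf{E}]$ is

$$\mathcal{SE}(S,M)=\mathsf{E}(\mathsf{Inv}(S,R,M))\,,\qquad R\text{ uniform on }\{0,1\}^r\,.$$

The receiver runs the decoder of $\mathsf{E}$ and applies $\mathsf{Ext}(S,\cdot)$. He recovers $M$ whenever the decoder is correct.

## 4.2 DS-Security of ItE

Fix a symmetric channel $\mathsf{ChA}:\{0,1\}\to\mathrm{OutA}$. Let $W$, $Q$ and $N$ be as in Section 2, and let $C=\mathbf{C}(\mathsf{ChA})$. We first show that a small change to the noise puts its distribution below a multiple of $Q^n$.

**Lemma 4.2 [Capping the noise]** *For every $\delta>0$ there is a random variable $N'$ on $\mathrm{OutA}^n$ such that*

$$\mathbf{SD}(N;N')\le2^{-n\delta^2/4}\qquad\text{and}\qquad\Pr[N'=z]\le2^{n(C+\delta)}\,Q^n(z)\quad\text{for all }z\,.$$

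**Proof:** Let $P$ be the distribution of $N$, and let $T=2^{n(C+\delta)}$. Lower $P$ to the cap $TQ^n$ wherever it exceeds the cap. Put the removed mass back anywhere below the cap. There is room, because the cap has total mass $T\ge1$. This defines $N'$, and $\mathbf{SD}(N;N')$ is the mass moved, which is at most $\Pr[P(N)>TQ^n(N)]$.

For $Q(y)>0$ let $p(y)=W[0,y]/(2Q(y))\in[0,1]$, and put $L_i=-\lg p(N[i])$. The $L_i$ are independent and nonnegative. By (2) their mean is $\mu=1-C$. On $[0,1]$ the function $p\lg^2p$ is largest at $p=e^{-2}$, where it is less than $5/4$. Hence

$$\mathbf{E}[L_i^2]=\sum_y2Q(y)\,p(y)\lg^2p(y)\le5/2\,.$$

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbf{E}[e^{-\lambda L_i}]\le e^{-\lambda\mu+5\lambda^2/4}$ for $\lambda>0$. Also $\lg(P(N)/Q^n(N))=n-\sum_iL_i$. Markov's inequality applied to $e^{-\lambda\sum_iL_i}$, with $\lambda=2\delta/5$, gives

$$\Pr[P(N)>TQ^n(N)]=\Pr\Big[\sum_iL_i<n(\mu-\delta)\Big]\le e^{n(5\lambda^2/4-\lambda\delta)}=e^{-n\delta^2/5}\le2^{-n\delta^2/4}\,.\quad▮$$

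**Theorem 4.3 [DS-security of ItE]** *Let $\delta>0$, and let $\mathsf{ChA}:\{0,1\}\to\mathrm{OutA}$ be a symmetric channel of capacity $C$. Let $\mathsf{Inv}$ be a separable, output-linear inverter of a regular $(k-n(C+\delta),\alpha)$-extractor $\mathsf{Ext}$, and let $\mathsf{E}:\{0,1\}^k\to\{0,1\}^n$ be linear. Then $\mathcal{SE}=\mathbf{ItE}[\mathsf{Inv},\mathsf{E}]$ satisfies*

$$\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE};\mathsf{ChA}^n)\le2\,\big(2^{-n\delta^2/4}+\alpha\big)\,.$$

**Proof:** Let $\epsilon=2^{-n\delta^2/4}$ and take $N'$ from Lemma 4.2. Let $S$ be the seed, let $R$ be the coins, and let $K,U$ be uniform $b$-bit strings. Take $S,R,K,U,N,N'$ to be independent, and put

$$X=\mathsf{Inv}(S,R,K)\,,\qquad Z=N'\boxplus\mathsf{E}(X)\,.$$

Then $K=\mathsf{Ext}(S,X)$. By regularity $X$ is uniform for each value of $S$, so $(X,Z)$ is independent of $S$. By Lemma 4.2 and (1),

$$\Pr[X=x,\,Z=z]=2^{-k}\Pr[N'=z\boxplus\mathsf{E}(x)]\le2^{-k+n(C+\delta)}\,Q^n(z)\,.$$

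Maximizing over $x$ and summing over $z$ gives $\mathbf{H}_\infty(X|Z)\ge k-n(C+\delta)$. Hence $(S,Z,K)\approx_\alpha(S,Z,U)$.

Now let the message $M$ be any function of $S$. The adversary's view satisfies

$$\begin{aligned}
\big(S,\ \mathsf{ChA}^n(\mathcal{SE}(S,M))\big)\ &\approx_\epsilon\ \big(S,\ N'\boxplus\mathsf{E}(\mathsf{Inv}(S,R,M))\big)&&\text{by (1) and Lemma 4.2,}\\
&=\ \big(S,\ Z\boxplus\mathsf{E}(\Lambda_S(K\oplus M))\big)&&\text{by (1), (3) and linearity of }\mathsf{E},\\
&\approx_\alpha\ \big(S,\ Z\boxplus\mathsf{E}(\Lambda_S(U\oplus M))\big)&&\text{as }(S,Z,K)\approx_\alpha(S,Z,U),\\
&\equiv\ \big(S,\ Z\boxplus\mathsf{E}(\Lambda_S(U))\big)&&\text{as }U\text{ is a one-time pad.}
\end{aligned}$$

The last line does not involve $M$, so any two such views are within $2(\epsilon+\alpha)$ of each other. For each seed $S$, choose messages $M_0(S),M_1(S)$ that attain $\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE}(S,\cdot);\mathsf{ChA}^n)$. The distance between their two views is exactly $\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE};\mathsf{ChA}^n)$. ▮

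The main theorem of BT follows by weakening this statement.

**Corollary 4.4 [Theorem 5.9 of BT]** *In Theorem 4.3, suppose instead that $\mathsf{Ext}$ is a regular $(h',\alpha)$-extractor with $h'=k-n(\lg|\mathrm{OutA}|-\mathbf{H}(\mathsf{ChA})+\delta)$. Then*

$$\mathbf{Adv}^{\mathrm{ds}}(\mathcal{SE};\mathsf{ChA}^n)\le2\Big(2\cdot2^{-\frac{n\delta^2}{2\lg^2(|\mathrm{OutA}|+3)}}+\alpha\Big)\,.$$

**Proof:** By (2), $C\le\lg|\mathrm{OutA}|-\mathbf{H}(\mathsf{ChA})$. Thus $h'\le k-n(C+\delta)$, and Theorem 4.3 applies. Finally, $2\lg^2(|\mathrm{OutA}|+3)\ge4$. ▮

## 4.3 Instantiating ItE

THE SCHEME. The code enters only through its linearity, rate, error and running time.

**Theorem 4.5 [From codes to encryption]** *Let $\mathsf{ChA}$ be a binary-input symmetric channel of capacity $C$. Suppose that for infinitely many $n$ we have linear codes $\mathsf{E}:\{0,1\}^{k(n)}\to\{0,1\}^n$ with polynomial-time encoding and decoding, decoding error $\eta(n)$ over $\mathsf{ChR}^n$, and $k(n)/n\to\rho>C$. Put $t=\lceil\lg n\rceil$.*

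*Then there is an unseeded scheme of rate $\rho-C$ whose encryption and decryption run in time polynomial in $n$. For all large $n$, its ds advantage is at most $4t\cdot2^{-\sqrt n}$ and its decryption error is at most $(t+1)\,\eta(n)$.*

**Proof:** Let $\delta=2n^{-1/4}$ and $h=k-n(C+\delta)$. Compute an integer $b$ with

$$h-2\sqrt n-2\le b\le h-2\sqrt n\,.$$

Then $b/n\to\rho-C$, and $1\le b\le k$ for large $n$. Take $\mathsf{Inv}$ from Lemma 4.1, and let $\mathcal{SE}=\mathbf{ItE}[\mathsf{Inv},\mathsf{E}]$ and $\mathcal{E}=\mathbf{SR}_t[\mathcal{SE},\mathsf{E}]$. This is the scheme displayed in the introduction. Its rate $tb/((t+1)n)$ tends to $\rho-C$.

The receiver decodes the seed and then decrypts each block. He succeeds if all $t+1$ codewords are decoded correctly, which gives the error bound.

The extractor has error $\alpha\le\frac122^{-\sqrt n}$ at entropy $h$, and $2^{-n\delta^2/4}=2^{-\sqrt n}$. By Theorem 4.3, $\mathcal{SE}$ has advantage at most $3\cdot2^{-\sqrt n}$. By Lemma 3.1, $\mathcal{E}$ has advantage at most $3t\cdot2^{-\sqrt n}$.

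The field $\mathrm{GF}(2^k)$ can be constructed in deterministic polynomial time [19], and its arithmetic takes polynomial time. To sample the seed with a bounded number of fair coins, draw $k$ bits and replace $0^k$ by a fixed nonzero string. This adds at most $2\cdot2^{-k}$ to the advantage, which is below $2^{-\sqrt n}$ for large $n$. The error bound is unaffected, since it holds for every seed. ▮

REACHING CAPACITY. As in BT, the code is taken from the literature. Polar codes suffice.

**Lemma 4.6 [1, 7]** *For every binary-input symmetric channel $\mathsf{ChR}$ and all large powers of two $n$, there are binary linear codes of length $n$ with rate tending to $\mathbf{C}(\mathsf{ChR})$ and decoding error at most $2^{-n^{0.49}}$. They can be constructed, encoded and decoded in time polynomial in $n$.*

Using these codes in Theorem 4.5 gives the following.

**Corollary 4.7 [Optimal rate]** *Let $\mathsf{ChR}$ and $\mathsf{ChA}$ be binary-input symmetric channels with $\mathbf{C}(\mathsf{ChR})>\mathbf{C}(\mathsf{ChA})$. There is a polynomial-time, DS-secure encryption scheme with vanishing decryption error and rate $\mathbf{C}(\mathsf{ChR})-\mathbf{C}(\mathsf{ChA})$.* ▮

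Suppose $\mathsf{ChA}$ is degraded with respect to $\mathsf{ChR}$, that is, it equals $\mathsf{ChR}$ followed by another channel. Then this rate is the secrecy capacity [23, 15]. In particular, for $\mathsf{BSC}_{p_R}$ and $\mathsf{BSC}_{p_A}$ with $0\le p_R<p_A\le1/2$, the scheme has the optimal rate $h_2(p_A)-h_2(p_R)$, where $h_2$ is the binary entropy function.

## 4.4 Extensions

BT remark that their theorem extends to channels that XOR an $l$-bit input with independent noise of some distribution $P_0$. Our proof extends in the same way.

Let the ciphertext consist of $\nu=n/l$ symbols of $l$ bits, and let $C=l-\mathbf{H}(P_0)$. Then (1) holds with $\boxplus$ equal to XOR and $Q$ uniform. In Lemma 4.2, replace $n$ by $\nu$ and take $L_i=-\lg P_0(N[i])$. These variables have mean $l-C$, and $\lg(P(N)/Q^\nu(N))=\nu l-\sum_iL_i$.

The function $u\mapsto\lg^2(u+2)$ is increasing and concave for $u\ge1$, and $\mathbf{E}[1/P_0(N[i])]\le2^l$. Jensen's inequality therefore gives $\mathbf{E}[L_i^2]\le v$, where $v=\lg^2(2^l+2)$. With $\lambda=\delta/v$, the tail bound becomes $e^{-\nu\delta^2/(2v)}$.

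The proof of Theorem 4.3 is unchanged. With the same conditions on $\mathsf{Inv}$ and $\mathsf{E}$, a regular $(k-\nu(C+\delta),\alpha)$-extractor gives ds advantage at most $2(e^{-\nu\delta^2/(2v)}+\alpha)$. Like BT, we make no DS claim for arbitrary symmetric channels with multi-bit inputs.

# References

[1] E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory* 55(7), 2009.

[2] M. Bellare and S. Tessaro. Polynomial-time, semantically-secure encryption achieving the secrecy capacity. arXiv:1201.3160.

[3] M. Bellare, S. Tessaro and A. Vardy. A cryptographic treatment of the wiretap channel. arXiv:1201.2205.

[4] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 24(3), 1978.

[5] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.* 38(1), 2008.

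[6] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[7] V. Guruswami and P. Xia. Polar codes: Speed of polarization and polynomial gap to capacity. *IEEE Trans. Inf. Theory* 61(1), 2015. arXiv:1304.4321.

[8] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39(3), 1993.

[9] E. Hänggi, I. Méndez Veiga and L. Wang. Security for adversarial wiretap channels. arXiv:2404.01760.

[10] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28(4), 1999.

[11] M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Trans. Inf. Theory* 57(6), 2011.

[12] M. Hayashi and R. Matsumoto. Secure multiplex coding with dependent and non-uniform multiple messages. *IEEE Trans. Inf. Theory* 62(5), 2016.

[13] T. Holenstein and R. Renner. On the randomness of independent experiments. *IEEE Trans. Inf. Theory* 57(4), 2011.

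[14] E. Kubischta, P. Pavlicek and S. Karmakar. Semantic security on wiretap channels using universal hashing with fading applications. arXiv:1903.08822.

[15] S. K. Leung-Yan-Cheong. On a special class of wiretap channels. *IEEE Trans. Inf. Theory* 23(5), 1977.

[16] J. Mandalapu, T. Kann, A. Thangaraj and M. R. Bloch. Finite-length empirical comparison of polar, PAC, and invertible-extractor secrecy codes over the wiretap BSC. arXiv:2604.19909.

[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1), 2003.

[18] J. M. Renes and R. Renner. Noisy channel coding via privacy amplification and information reconciliation. *IEEE Trans. Inf. Theory* 57(11), 2011.

[19] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.

[20] I. Tal and A. Vardy. Channel upgrading for semantically-secure encryption on wiretap channels. *ISIT*, 2013.

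[21] H. Tyagi and A. Vardy. Universal hashing for information-theoretic security. *Proc. IEEE* 103(10), 2015. arXiv:1412.4958.

[22] M. Wiese and H. Boche. Semantic security via seeded modular coding schemes and Ramanujan graphs. arXiv:1811.07798.

[23] A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.* 54(8), 1975.

# A Related Work

OTHER ANALYSES OF ItE. The closest work is that of Hänggi, Méndez Veiga and Wang [9]. They simplify and sharpen the random-message analysis and extend it to some channels with memory. For arbitrary messages they prove a separate reduction, generalizing that of [3]. Tyagi and Vardy [21] prove a leftover hash lemma for channels with uniform messages, and obtain semantic security from symmetry and linearity as a further step. The recent treatment of coset codes in [16, Appendix C] also goes through the symmetry of the induced channel. In our proof the message is arbitrary from the start, and the induced channel is never examined.

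MODIFIED SCHEMES. Hayashi and Matsumoto [12], Kubischta, Pavlicek and Karmakar [14], and Wiese and Boche [22] obtain semantic security on more general channels than ours. They use, respectively, families of group homomorphisms, universal hashing with an additional uniformity property, and biregular irreducible functions. Each needs a leakage bound specific to its primitive, and each takes the message to be independent of the seed. These results do not give Theorem 5.9 of BT, which allows general extractors and seed-dependent messages.

SOURCES OF THE IDEAS. The constructions **ItE** and **SR**, and Lemmas 3.1 and 4.1, are from BT. Appendix B is the usual proof of the leftover hash lemma [10, 5]. Deriving wiretap codes from privacy amplification goes back to Hayashi [11] and to Renes and Renner [18]. Shifting channel outputs by codewords is the operation used in [3] to prove that the induced channel is symmetric. Truncating a likelihood ratio against $Q^n$ is standard [8, 21], and the tail estimate in Lemma 4.2 is Maurer's argument for nonnegative variables [17].

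Masking the message with an extracted key and *sending* the result is the XtX scheme of [3]. BT consider this approach and set it aside because of its cost in rate. Our contribution is the observation that the adversary's view of **ItE** can be computed from her view of that masked scheme, so that the one-time-pad argument proves the BT theorem directly. We have not found this argument in earlier work.

# B Proof of Lemma 4.1

**Proof:** Multiplication by $S$ is a linear bijection. This gives regularity and all the claims about $\mathsf{Inv}$.

For $x\ne x'$, the element $S^{-1}\odot(x\oplus x')$ is uniform among the nonzero strings. Hence

$$\Pr_S[\mathsf{Ext}(S,x)=\mathsf{Ext}(S,x')]=\frac{2^{k-b}-1}{2^k-1}\le2^{-b}\,.$$

Let $\mathbf{H}_\infty(X|Z)\ge h$. Write $w_z$ for the distribution of $X$ given $Z=z$, and $w_{z,S}$ for its image under $\mathsf{Ext}(S,\cdot)$. Separating the pairs $x=x'$ from the pairs $x\ne x'$,

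$$\mathbf{E}_S\sum_y\big(w_{z,S}(y)-2^{-b}\big)^2=\mathbf{E}_S\sum_yw_{z,S}(y)^2-2^{-b}\le\sum_xw_z(x)^2\le\max_xw_z(x)\,.$$

The average of the right-hand side over $Z$ is at most $2^{-h}$. By the Cauchy–Schwarz inequality,

$$\mathbf{SD}\big((S,Z,\mathsf{Ext}(S,X));(S,Z,U)\big)=\tfrac12\,\mathbf{E}_{Z,S}\sum_y\big|w_{Z,S}(y)-2^{-b}\big|\le\tfrac12\sqrt{2^{b-h}}\,.\quad▮$$
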